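# The Number of Epochs Needed to Learn Approximate Maximum p-Norm Margin Classifiers with Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many times a learner with small memory must read its data to approximate the maximum p-norm margin classifier with bias, for every $2\le p\le\infty$. We give a deterministic algorithm that achieves half of the maximum margin $\gamma$ in $\tilde O(1/\gamma)$ epochs, with no dependence on the number of examples. Perceptron-like algorithms guarantee $\tilde O(1/\gamma^2)$. More generally, we find the optimal number of epochs as a function of the margin, the accuracy, the number of examples and the memory. The lower bound is unconditional and covers all randomized algorithms.

## 1 Introduction

When a data set is too large to store, a large margin classifier is often trained by cycling an online algorithm through it until the updates stop. ROMMA [13] and ALMA [9] are used in this way. So is PUMMA, the algorithm of Ishibashi, Hatano and Takeda [10], which handles a bias and any p-norm with $p\ge2$. If the instances have p-norm at most 1 and the maximum margin is $\gamma$, PUMMA reaches margin $(1-\delta)\gamma$ within $O((p-1)/(\delta^2\gamma^2))$ updates.

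On large data, however, the main cost is the number of passes, or *epochs*. An update bound controls this cost only because each epoch contains at least one update. The experiments of [10] speed up training with active sets and by halving $\delta$, and the authors suggest that another active set strategy might do better. We ask how well any strategy can do.

The answer depends on the quantity

$$U=\frac{\min\{1,(p-1)\delta\}}{\delta^2\gamma^2}.$$

Let $n$ be the dimension, $m$ the number of examples and $S$ the number of bits of memory. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(nU)$, and never hides a factor depending on $m$.

Our algorithm, SUMMA (Steadily Updating Maximum Margin Algorithm), is deterministic. It stores $\mathrm{poly}(U,\ln n)$ examples and finishes in $\tilde O(\sqrt U)$ epochs, however large $m$ is. A randomized extension and a lower bound then show that, in high dimension and for $\mathrm{poly}(n,U)\le S\le m^{1/3}$, the optimal number of epochs is

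$$\tilde\Theta\Big(\min\big\{\,U^{1/2},\ (U\log_S m)^{1/3}\big\}\Big). \tag{1}$$

The idea is as follows. In every epoch, each example has enough margin just after it is read. If it repeatedly loses that margin, its score must keep moving. SUMMA chooses its hypotheses so that the score of every point has polylogarithmic total variation. The average hypothesis over $T$ epochs then has violation $\tilde O(1/T)$ beyond the update threshold.

Several earlier methods are related. For constant $\delta$, accelerated Perceptrons use $O(\sqrt{\ln m}/\gamma)$ epochs [17]. The rate $\gamma^{-2/3}$, with factors polylogarithmic in $m$, was obtained in oracle models [3, 11]. Other streaming algorithms use a number of epochs polynomial in $n$ [1, 5]. To our knowledge, $1/\gamma^2$ was the best rate that is independent of $m$ and polylogarithmic in $n$. Kornowski and Shamir [12] prove a lower bound of about $\gamma^{-2/3}$ for deterministic algorithms restricted to matrix-vector products. Our hard instance, like theirs, contains a telescoping chain. We hide the chain by pointer chasing, as in lower bounds for graph distances [8].

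Our hypothesis rule builds on nested convex body chasing. Lemma 2(ii) adapts the analysis of the Steiner point by Bubeck et al. [4]. Martínez-Rubio and Guzmán [15] average regularized solutions under Gaussian perturbations to control movement in a given norm. We must control directions that are not known in advance, so we learn the covariance of the perturbation online.

Our results concern epochs and memory. We treat each hypothesis, which is a Gaussian average of solutions of convex programs, as computed exactly. We do not analyze running time or optimize logarithmic factors.

## 2 Preliminaries

### 2.1 Norm

Let $1/p+1/q=1$, so that $1\le q\le2$ and $q-1=1/(p-1)$. For a positive semidefinite matrix $Q$, write $\|v\|_Q=(v^\top Qv)^{1/2}$. We need two known facts.

**Proposition 1 ([2])** For $u,w\in\mathbb R^n$,
$$\Big\|\frac{w+u}2\Big\|_q^2+(q-1)\Big\|\frac{w-u}2\Big\|_q^2\le\frac{\|w\|_q^2+\|u\|_q^2}2 .$$

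**Proposition 2 ([18])** There is a linear map $E:\mathbb R^n\to\mathbb R^{n'}$ with $n'=O(n\ln 2n)$ such that $\|w\|_q\le\|Ew\|_1\le2\|w\|_q$ for all $w$.

The theorem in [18] holds for every $n$-dimensional subspace of $L_1$. It applies here because $\ell_q^n$ embeds isometrically in $L_1$ for $1\le q\le2$.

### 2.2 Online learning in epochs

The data is a sequence of at most $m$ examples $(x,y)\in\mathbb R^n\times\{-1,+1\}$ with $\|x\|_p\le1$, in which both labels occur. The *margin* of $(w,b)$ is $\min y(w\cdot x+b)/\|w\|_q$, and $\gamma^*\le1$ denotes the maximum margin. The learner is given $p$, $0<\delta\le1/2$ and $0<\gamma\le1/4$, with the promise that $\gamma^*\ge\gamma$. It *succeeds* if it outputs a hyperplane with margin at least $(1-\delta)\gamma^*$. Note that $U\ge1/(\delta\gamma^2)$.

In one epoch the learner reads the whole sequence. Its memory is the state carried from one example to the next, and computation on that state is unrestricted. Our algorithms need to carry only selected examples and counters, since everything else can be recomputed from them.

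### 2.3 Convex duality

Let $\mathcal P_d$ be the probability simplex in $\mathbb R^d$, $d\ge2$. For a nonempty closed convex set $K\subseteq\mathcal P_d$, define

$$\varphi_K(\theta)=\max_{x\in K}\Big(\theta\cdot x-\sum_ix_i\ln x_i\Big).$$

This function is convex and continuously differentiable. Its gradient is the unique maximizer $x_K(\theta)$.

**Lemma 1** If $x=x_K(\theta)$, then $\varphi_K(\theta+a)\le\varphi_K(\theta)+\sum_ix_i(e^{a_i}-1)$ for all $a\in\mathbb R^d$.

**Proof:** For $x'\in K$, the Pythagorean inequality for relative entropy [7] gives $\theta\cdot x'-\sum_i x_i'\ln x_i'\le\varphi_K(\theta)-\mathrm{KL}(x'\|x)$. Also $a\cdot x'-\mathrm{KL}(x'\|x)\le\ln\sum_ix_ie^{a_i}$. Add these and use $\ln t\le t-1$. ∎

For $Q\succeq0$, let $\theta_Q$ be Gaussian with mean $-\mathrm{diag}(Q)/2$ and covariance $Q$. The exponential of each coordinate then has mean 1. Put

$$\Phi(K,Q)=\mathbb E\,\varphi_K(\theta_Q),\qquad h(K,Q)=\mathbb E\,x_K(\theta_Q)\in K .$$

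We have $\Phi(K,0)\le\ln d$. If every $Q_{ii}\le1$, Jensen's inequality gives $\Phi(K,Q)\ge-1/2$. Let $D=\ln d+1/2$.

**Lemma 2** Let $K'\subseteq K$ and $Q\preceq Q'$, with every $Q'_{ii}\le1$. Put $h=h(K,Q)$, $h'=h(K',Q')$ and $\eta=\Phi(K,Q)-\Phi(K',Q')$. Then

(i) $\sum_i(\sqrt{h_i'}-\sqrt{h_i})^2\le\eta$;

(ii) for every $M\ge1$, $\|h'-h\|_Q\le\tau\eta+1/M$, where $\tau=\sqrt{8\ln(8dM)}$.

**Proof:** Let $\zeta$ be an independent copy of $\theta_{Q'-Q}$, and define
$$G(\theta)=\varphi_K(\theta)-\mathbb E_\zeta\,\varphi_{K'}(\theta+\zeta).$$
By $\varphi_{K'}\le\varphi_K$ and Lemma 1, $G\ge0$ everywhere. Moreover, $\mathbb E\,G(\theta_Q)=\eta$ and $\mathbb E\,\nabla G(\theta_Q)=h-h'$.

(i) Fix $a\in\mathbb R^d$. In the inequality $\mathbb E\,G(\theta_Q+a)\ge0$, apply Lemma 1 to $\varphi_K$ and convexity to $\varphi_{K'}$. This gives
$$\eta\ge\sum_i\big(h_i'a_i-h_i(e^{a_i}-1)\big)\ge\sum_i\big(h_i'(1-e^{-a_i})-h_i(e^{a_i}-1)\big).$$
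The supremum of the last expression over $a$ is $\sum_i(\sqrt{h_i'}-\sqrt{h_i})^2$.

(ii) Write $\theta_Q=Q^{1/2}g-\mathrm{diag}(Q)/2$ with $g$ standard Gaussian. Since $0\le G(\theta_Q)\le2\|Q^{1/2}g\|_2+1+\ln d$, we have $(\mathbb E\,G^2)^{1/2}\le4\sqrt d$. For a unit vector $e$, Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$e^\top Q^{1/2}(h-h')=\mathbb E[(e\cdot g)G(\theta_Q)]\le\tau\eta+4\sqrt d\,\big(\mathbb E[g_1^2\mathbf 1_{g_1>\tau}]\big)^{1/2}.$$
The last term is at most $8\sqrt d\,e^{-\tau^2/8}\le1/M$. ∎

## 3 SUMMA

The core of SUMMA solves a feasibility problem. It receives $0<\varepsilon<1$, a closed convex set $K_0\subseteq\mathcal P_d$, and a stream of constraints $z_j\cdot h\ge c_j$ with $\|z_j\|_\infty\le1$. Assuming that some point of $K_0$ satisfies all of them, it seeks a point of $K_0$ that violates none by more than $2\varepsilon$. Section 3.3 reduces margin maximization to this problem.

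The algorithm runs for an even number $T$ of epochs. Let $M=2^J-1$ be the least number of this form exceeding $T+4D/\varepsilon^2$, and set
$$L=\ln(dM),\qquad \sigma^{-2}=2J\ln(2d),\qquad a_k=(2^k-1)/M\quad(0\le k\le J).$$
Thus $a_0=0$, $a_J=1$ and $a_{k+1}-a_k=a_k+1/M$. For $s\ge1$, let $s^-$ be $s$ with its lowest binary 1 replaced by 0. We interpret $0/0$ as $0$.

---

**Initialization.** Let $h_0=h(K_0,0)$ and $\omega_{0,i}=(d^{-2}+h_{0,i}^2)^{1/2}$. Let $W_0=\Omega_0=\mathrm{diag}(\omega_0)$. The matrices $W_1,\dots,W_J$, $B_{-1},B_0,Q_{-1},Q_0$ and $V_0$ are zero.

**Step $s$**, given $K_s\subseteq K_{s-1}$:

1. Let $h_s=h(K_s,Q_{s-1})$ and $\Delta_s=h_s-h_{s-1}$.
2. Let $\omega_{s,i}=\big(d^{-2}+\max_{r\le s}h_{r,i}^2+(B_{s-1})_{ii}\big)^{1/2}$ and $\Omega_s=\mathrm{diag}(\omega_s)$. Add $\Omega_s-\Omega_{s-1}$ to $W_0$.
3. Let $v_s=\Omega_s^{-1}\Delta_s$ and $\mu_s=\|v_s\|_{\Omega_s}^2+\|v_s\|_{B_{s-1}}$.
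4. For each $k<J$, compute $X_{s,k}=W_kv_sv_s^\top W_k/\mu_s$. Then move each $X_{s,k}$ from $W_k$ to $W_{k+1}$. Let $B_s=\sum_ka_kW_k$.
5. Form the $d\times dM$ matrix
$$V_s=\Omega_s^{-1}\big[(B_1-B_0)^{1/2},\dots,(B_{s-1}-B_{s-2})^{1/2},0,\dots,0\big]$$
and let $Q_s=Q_{s-1}+\sigma^2(V_s-V_{s^-})(V_s-V_{s^-})^\top$.

**Epoch $t=1,\dots,T$.** Let $g_t$ be the hypothesis at the start of the epoch. Whenever the current hypothesis violates the constraint being read by more than $\varepsilon$, intersect the current set with that constraint and perform a step. Let $\nu_t$ be the sum of $\mu_s$ over the steps of this epoch.

**Output** the average $\bar g$ of $g_t$ over the $T/2$ epochs with the smallest $\nu_t$.

*Figure 1: The core of SUMMA.*

---

Informally, a direction in which the hypothesis keeps moving climbs through the levels $W_0,W_1,\dots$. It receives about twice as much noise at each level. By Lemma 2(ii), further movement in that direction then consumes more of the bounded potential $\Phi$.

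### 3.1 Movement of the hypotheses

In this subsection $K_0\supseteq\dots\supseteq K_M$ are arbitrary nonempty closed convex sets. A shorter sequence can be padded by repeating its last set.

We use the dyadic decomposition of Rademacher and Menshov. The chain $s,s^-,(s^-)^-,\dots,0$ has at most $J$ links. Intervals $(s^-,s]$ of equal length are disjoint, so every nondecreasing sequence $F$ satisfies
$$\sum_{s=1}^M(F_s-F_{s^-})\le J(F_M-F_0). \tag{2}$$

**Lemma 3** (i) The matrices $W_k$ are always positive semidefinite, and from line 2 of step $s$ to the end of that step they sum to $\Omega_s$. The sequences $B_s$, $\Omega_s$ and $Q_s$ are nondecreasing.

(ii) Every diagonal entry of every $Q_s$ is at most 1.

**Proof:** (i) We use induction on $s$. Line 2 adds a positive semidefinite matrix to $W_0$. In line 4 we have $v_s^\top W_kv_s\le\|v_s\|^2_{\Omega_s}\le\mu_s$, so $X_{s,k}\preceq W_k$ by the Cauchy–Schwarz inequality. Finally,
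$$B_s-B_{s-1}=\sum_{k<J}(a_k+1/M)X_{s,k}\succeq0. \tag{3}$$

(ii) Fix a coordinate $i$, write $\omega_s$ for $\omega_{s,i}$, and put $b_s=(B_{s-1})_{ii}$. Since $B_{s-1}\preceq\Omega_s$, we have $\omega_s^2\le2+\omega_s$. Hence $1/d\le\omega_s\le2$.

For $r<s$ we have $b_r\le\omega_r^2$ and $b_s-b_r\le\omega_s^2-\omega_r^2$. With $t=\omega_r/\omega_s$, the squared length of row $i$ of $V_s-V_r$ is therefore
$$b_r\Big(\frac1{\omega_r}-\frac1{\omega_s}\Big)^2+\frac{b_s-b_r}{\omega_s^2}\le(1-t)^2+1-t^2\le2\ln\frac{\omega_s}{\omega_r}.$$
By (2), $(Q_M)_{ii}\le2\sigma^2J\ln(2d)=1$. ∎

Consequently, Lemma 2 applies to any two of the pairs $(K_s,Q_{s-1})$. The values $\Phi_s=\Phi(K_s,Q_{s-1})$ are nonincreasing, and $\Phi_0-\Phi_M\le D$. Put
$$\Lambda=\sum_{s=1}^M\mu_s,\qquad Z=\mathrm{tr}\,\Omega_M .$$

**Lemma 4** Both $\Lambda$ and $Z$ are $O(L^4)$.

**Proof:** We first bound $Z$ in terms of $\Lambda$. Along the dyadic chains, the Cauchy–Schwarz inequality gives
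$$\max_sh_{s,i}\le2h_{0,i}+2J\sum_{r=1}^M\big(\sqrt{h_{r,i}}-\sqrt{h_{r^-,i}}\big)^2 .$$
By Lemma 2(i) and (2), $\sum_i\max_sh_{s,i}\le2+2J^2D$.

Let $\alpha_{s,i}=(d^{-2}+\max_{r\le s}h_{r,i}^2)^{1/2}$. The definition of $\omega$ implies
$$\omega_{s+1,i}-\omega_{s,i}\le\alpha_{s+1,i}-\alpha_{s,i}+\frac{(B_s-B_{s-1})_{ii}}{2\omega_{s,i}}.$$
Just before line 4 of step $s$, we have $\sum_ka_kW_k=B_{s-1}$. We also have $W_k\Omega_s^{-1}W_k\preceq W_k$, because $0\preceq W_k\preceq\Omega_s$. So (3) yields
$$\mathrm{tr}\big(\Omega_s^{-1}(B_s-B_{s-1})\big)\le\frac{\|v_s\|_{B_{s-1}}^2+\|v_s\|_{\Omega_s}^2/M}{\mu_s}\le\mu_s+\frac1M .$$
Summing over $i$ and $s$, we obtain
$$Z\le4+2J^2D+\Lambda/2. \tag{4}$$

Next we bound $\Lambda$ in terms of $Z$. Since $(\sqrt{h_{s,i}}+\sqrt{h_{s-1,i}})^2\le4\omega_{s,i}$, Lemma 2(i) gives
$$\sum_s\|v_s\|_{\Omega_s}^2=\sum_{s,i}\frac{\Delta_{s,i}^2}{\omega_{s,i}}\le4D. \tag{5}$$
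We have $V_sV_s^\top=\Omega_s^{-1}B_{s-1}\Omega_s^{-1}$, and $V_s$ is a sum of at most $J$ of the differences used in $Q_s$. Hence
$$\|v_s\|_{B_{s-1}}=\|V_s^\top\Delta_s\|_2\le(\sqrt J/\sigma)\,\|\Delta_s\|_{Q_s}.$$
Split $Q_s$ into $Q_{s-2}$ and $Q_s-Q_{s-2}$. Apply Lemma 2(ii) to the first part. For the second, use $\Delta^\top P\Delta\le(\Delta^\top\Omega^{-1}\Delta)\,\mathrm{tr}(\Omega P)$, which holds for all $P\succeq0$. Then
$$\|\Delta_s\|_{Q_s}\le\tau(\Phi_{s-1}-\Phi_s)+\frac1M+\|v_s\|_{\Omega_s}\sqrt{\mathrm{tr}\big(\Omega_M(Q_s-Q_{s-2})\big)}.$$
By Lemma 3(ii), the traces sum to at most $2Z$. Using (5) and the Cauchy–Schwarz inequality,
$$\Lambda\le4D+\frac{\sqrt J}\sigma\big(\tau D+1+\sqrt{8DZ}\big)=O\big(L^3+L^2\sqrt Z\big).$$
Together with (4), this proves the lemma. ∎

**Lemma 5** Every $z$ with $\|z\|_\infty\le1$ satisfies $\sum_s(z\cdot\Delta_s)^2/\mu_s=O(L^8)$. In particular, $\sum_s|z\cdot\Delta_s|=O(L^6)$.

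**Proof:** With the matrices $W_k$ taken just before line 4 of step $s$,
$$z\cdot\Delta_s=\sum_{k=0}^Jz^\top W_kv_s .$$
For $k<J$, we have $(z^\top W_kv_s)^2/\mu_s=z^\top X_{s,k}z$. The matrix $\sum_sX_{s,k}$ equals the final value of $W_{k+1}+\dots+W_J$, so it is at most $\Omega_M$. Therefore $\sum_sz^\top X_{s,k}z\le Z$.

For the top level, $W_J\preceq B_{s-1}$ gives
$$(z^\top W_Jv_s)^2\le(z^\top W_Jz)(v_s^\top W_Jv_s)\le Z\mu_s^2.$$
It follows that
$$\sum_s\frac{(z\cdot\Delta_s)^2}{\mu_s}\le2J^2Z+2Z\Lambda=O(L^8).$$
The second claim follows from the Cauchy–Schwarz inequality and Lemma 4. ∎

### 3.2 Averaging over epochs

For use in Section 4, we allow one extra step before each epoch. It may add any set of constraints from the stream. It takes place before $g_t$ is recorded and is not counted in $\nu_t$.

**Lemma 6** As long as the current set is nonempty, the algorithm makes at most $4D/\varepsilon^2$ updates, and so fewer than $M$ steps. Suppose that the problem is feasible, and let $k_j$ be the number of epochs with $c_j-z_j\cdot g_t>\varepsilon$. Then $\bar g\in K_0$ and
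$$c_j-z_j\cdot\bar g\le\varepsilon+O\big(L^6\sqrt{k_j}\;T^{-3/2}\big). \tag{6}$$

**Proof:** An update has $\|\Delta_s\|_1>\varepsilon$. Lemma 2(i) and the Cauchy–Schwarz inequality give $\|\Delta_s\|_1^2\le4(\Phi_{s-1}-\Phi_s)$, which bounds the number of updates. Convexity gives $\bar g\in K_0$.

Just after constraint $j$ is processed in epoch $t$, its violation is at most $\varepsilon$. Let $A_t$ be the sum of $(z_j\cdot\Delta_s)^2/\mu_s$ over the steps of that epoch. Then
$$c_j-z_j\cdot g_t\le\varepsilon+\sum_{s\text{ in epoch }t}|z_j\cdot\Delta_s|\le\varepsilon+\sqrt{\nu_tA_t}.$$
Each selected epoch has $\nu_t\le2\Lambda/T$, and the violation exceeds $\varepsilon$ in at most $k_j$ of them. Thus
$$c_j-z_j\cdot\bar g\le\varepsilon+\frac2T\Big(k_j\cdot\frac{2\Lambda}T\cdot\sum_tA_t\Big)^{1/2}.$$
Apply Lemmas 4 and 5. ∎

Since $k_j\le T$, the feasibility problem is solved in $T=O(\varepsilon^{-1}\ln^6(d/\varepsilon))$ epochs.

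### 3.3 Convergence proof

It remains to handle the p-norm and the bias without losing margin. We use the halving of $\delta$ employed as a heuristic in [10], following [13]. Write $\ell=\ln(nU)$.

**Theorem 1** For every $2\le p\le\infty$, there is a deterministic algorithm that succeeds in $O(\ell^6\sqrt U)$ epochs and stores $\mathrm{poly}(U,\ell)$ examples, regardless of $m$.

**Proof:** Let $(u,b^*)$ be a maximum margin hyperplane with $\|u\|_q=1$. Both a positive and a negative example attain its margin, since otherwise a change of bias would improve it.

Assume first that we know a number $\hat\gamma\ge\gamma$ with $(1-\delta/2)\gamma^*\le\hat\gamma\le\gamma^*$. Let $\delta_i=2^{-i}$, and let $I$ be the least index with $\delta_I\le\delta/2$. Starting from $(w_0,b_0)=(0,0)$, we construct $(w_i,b_i)$ for $i\le I$ such that
$$\|w_i\|_q\le1,\qquad y(w_i\cdot x+b_i)\ge(1-\delta_i)\hat\gamma\quad\text{for all examples.} \tag{7}$$
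For $i=I$, this gives margin at least $(1-\delta)\gamma^*$.

Suppose that (7) holds for some $i<I$, and put $\rho_i=\min\{1,\sqrt{(p-1)\delta_i}\}\ge\delta_i$. The lower bound in (7) is at least $(1-2\delta_i)\gamma^*$. So the midpoint of $(w_i,b_i)$ and $(u,b^*)$ has value at least $(1-\delta_i)\gamma^*$ on every example, which forces $\|(w_i+u)/2\|_q\ge1-\delta_i$. Proposition 1 and the trivial bound 2 give
$$\|w_i-u\|_q\le3\rho_i.$$
Applying (7) to the two examples that attain the margin of $(u,b^*)$ gives
$$|b_i-b^*|\le3\rho_i+2\delta_i\le5\rho_i.$$
Define $\tilde E(w,b)=(Ew,b)$, with $E$ from Proposition 2. Then $\|\tilde E(u-w_i,b^*-b_i)\|_1\le11\rho_i$.

Let $d=2(n'+1)$. Let $K_0$ consist of the points $h=(h^+,h^-)\in\mathcal P_d$ for which
$$11\rho_i(h^+-h^-)=\tilde E(w-w_i,b-b_i)$$
holds for some $(w,b)$ with $\|w\|_q\le1$. This set is closed and convex. The pair $(w,b)$ is an affine function of $h\in K_0$, and some point of $K_0$ represents $(u,b^*)$.

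Each example satisfies $|y(w\cdot x+b)|\le\|\tilde E(w,b)\|_1$ for all $(w,b)$. By the Hahn–Banach theorem, there is a vector $a$ with $\|a\|_\infty\le1$ such that $y(w\cdot x+b)=a\cdot\tilde E(w,b)$ identically. On $K_0$, the condition $y(w\cdot x+b)\ge\hat\gamma$ therefore becomes
$$(a,-a)\cdot h\ge\frac{\hat\gamma-y(w_i\cdot x+b_i)}{11\rho_i}.$$
These constraints are feasible. Solving them to violation $2\varepsilon_i$, where $\varepsilon_i=\delta_i\gamma/(44\rho_i)$, gives (7) for $i+1$.

The numbers $1/\varepsilon_i$ grow by a factor of at least $\sqrt2$ per stage and never exceed $88\sqrt U$. By Section 3.2, all stages together take $O(\ell^6\sqrt U)$ epochs and store $O(U\ell)$ examples.

Finally, run this procedure in parallel for all values $\hat\gamma=\gamma(1-\delta/2)^{-j}\le1$, $j\ge0$. Abandon any run whose set becomes empty. There are $O(\ell/\delta)$ runs, and one has a correct value. One more epoch measures the margins of their outputs, and we return the best. ∎

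## 4 Active Set Extension

The bound (6) improves when each constraint is violated in few epochs. We arrange this by sampling an active set with the reweighting rule of Clarkson [6], which was used for streaming in [1].

**Theorem 2** Given $m$ and an integer $\beta\ge U$, a randomized algorithm succeeds with probability at least $3/4$ in
$$O\big(\ell^4\,(U(1+\log_\beta m))^{1/3}\big)$$
epochs and stores $\beta^2\,\mathrm{poly}(U,\ell)$ examples.

**Proof:** By Theorem 1 we may assume $\log_\beta m\le\ell^6\sqrt U$, so that $L=O(\ell)$ below. We modify each stage of that theorem.

Before epoch $t$, give constraint $j$ the weight $\beta^{k}$, where $k$ is the number of hypotheses $g_1,\dots,g_{t-1}$ that violate it by more than $\varepsilon$. In an additional epoch, use reservoir sampling to draw $r=\lceil8(\beta T/\varepsilon)^2\ln d\rceil$ independent constraints in proportion to these weights. Add them in the extra step.

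Let $\psi(a)=\min\{1,\max\{0,a/\varepsilon\}\}$. The sample mean of $\psi(c_j-z_j\cdot g_t)$ is zero. Hence the weighted fraction of constraints that $g_t$ violates by more than $\varepsilon$ is at most
$$\sup_{h\in\mathcal P_d}\big(\text{true mean}-\text{sample mean of }\psi(c_j-z_j\cdot h)\big).$$
By symmetrization, contraction and Massart's lemma [16, Chapter 26], this supremum has conditional expectation at most
$$\frac2\varepsilon\sqrt{\frac{2\ln d}r}\le\frac1{\beta T}.$$

The expected total weight therefore grows by a factor of at most $1+1/T$ per epoch, and it ends at most $em$. By Markov's inequality, with probability at least $1-1/(4I)$ every $j$ has $\beta^{k_j}\le4eIm$. Since $\beta\ge U\ge\max\{I,4e\}$, this implies $k_j\le2+\log_\beta m$.

By (6), it now suffices to take $T=O\big(\ell^4((1+\log_\beta m)/\varepsilon_i^2)^{1/3}\big)$ in stage $i$. Sum this geometric series and take a union bound over the $I$ stages of the run with a correct $\hat\gamma$. ∎

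## 5 Lower Bound

In the *pointer chasing problem*, Alice holds $f_A:[V]\to[V]$ and Bob holds $f_B:[V]\to[V]$. Let $f_i=f_A$ for odd $i$ and $f_i=f_B$ for even $i$. Put $\pi_0=1$ and $\pi_i=f_i(\pi_{i-1})$. The players must find the parity of $\pi_N$.

**Proposition 3 ([14, Theorem 1.2 and Corollary 1.3])** A public-coin protocol for this problem with error at most $1/3$ and at most $N-1$ messages, in which Alice speaks first, communicates $\Omega(V/N)$ bits.

We encode each pointer as a difference of nearly orthogonal vectors. The dependence on $m$ comes from putting $k$ pointers into one example. This raises the number of examples to about the $k$-th power, but increases the norms of the relevant examples by only about $\sqrt k$.

**Theorem 3** There is a constant $C$ with the following property. Let $2\le p\le\infty$, let $n$ be even, and suppose that $CU^4\ln S\le n\le S$ and $m\ge S^3$. Every algorithm with $S$ bits of memory that succeeds with probability at least $3/4$ needs
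$$\Omega\left(\min\left\{\frac{\sqrt U}{\ln n},\ \Big(\frac{U\log_Sm}{\ln^2n}\Big)^{1/3}\right\}\right)$$
epochs.

**Proof:** Put $Y=\sqrt U/(256\ln n)$. We may assume that $Y$ exceeds a large constant, since otherwise the claim is trivial. Let
$$k=\big\lfloor\min\{\tfrac13\log_Sm,\ Y/4\}\big\rfloor,$$
and let $N$ be the largest multiple of $2k$ with $N^3\le kY^2$. Then $2k\le N\le Y$ and $N\ge(kY^2)^{1/3}/2$. It suffices to show that $\Omega(N)$ epochs are necessary.

Set $V=S^2$, $G=N/k$, and
$$A=4\sqrt{k\ln n},\quad A'=4\sqrt{N\ln n},\quad\rho=\delta\gamma\sqrt U\le1,\quad c=4\delta\gamma(1+AG).$$
Since $8A'(1+AG)\le256(\ln n)N^{3/2}/\sqrt k\le\sqrt U$, we have
$$c\le\rho/(2A'). \tag{8}$$

*The examples.* Write $\langle a,b\rangle=a\cdot b/n$, and let $\mathbf 1$ be the all-ones vector. For $0\le i\le N$ and $v\in[V]$, use public coins to choose independent codewords $e(i,v)$ of the form $(\chi,-\chi)$, with $\chi$ uniform in $\{-1,1\}^{n/2}$. Then replace $e(N,v)$ by $0$ for every odd $v$. All codewords are orthogonal to $\mathbf 1$.

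Partition $\{1,\dots,N\}$ into $G$ groups, each consisting of $k$ indices of equal parity. For each group $\Gamma$ and each tuple $(v_i)_{i\in\Gamma}\in[V]^k$, form
$$F=\sum_{i\in\Gamma}\big(e(i,f_i(v_i))-e(i-1,v_i)\big).$$
Keep $F$ only if $\|F\|_\infty\le A$. Define
$$z_F=(1+2\delta)\gamma\mathbf 1+\frac F{2A},\qquad z_0=\big((1+2\delta)\gamma-c\big)\mathbf 1+\frac{e(0,1)}2 .$$
For each of these vectors $z$, include the examples $(n^{-1/p}z,+1)$ and $(-n^{-1/p}z,-1)$. They have p-norm at most 1, because $\|z\|_\infty\le1$. Their number is at most $2(1+GV^k)\le S^{3k}\le m$. Alice can construct the examples for $z_0$ and the odd groups, and Bob can construct the rest.

Let $F_\Gamma$ be the vector obtained by choosing $v_i=\pi_{i-1}$ for $i\in\Gamma$, and let $P=\sum_{i=0}^Ne(i,\pi_i)$. Consider the following two events.

- Any two codewords with different indices have $|\langle e,e'\rangle|\le U^{-2}$.
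- We have $\|P\|_\infty\le A'$, and $\|F_\Gamma\|_\infty\le A$ for every $\Gamma$.

By Hoeffding's inequality, the first fails with probability at most $S^6e^{-n/(4U^4)}$. The coordinates of $P$ and $F_\Gamma$ are sums of at most $2N$ and $2k$ independent signs, respectively. So the second fails with probability at most $2(G+1)n^{-3}$. For large $C$, both events hold with probability at least $11/12$. Assume that they do.

*Case (i): $\pi_N$ is even.* Each $\langle P,e(i,v)\rangle$ is within $(N+1)/U^2$ of the indicator of $v=\pi_i$. Since $v=\pi_{i-1}$ implies $f_i(v)=\pi_i$, every $F$ satisfies
$$\langle P,F\rangle\ge-2k(N+1)/U^2\ge-1/U\ge-\delta\gamma .$$
Likewise $\langle P,e(0,1)\rangle\ge1-\delta\gamma$.

Let $w=\mathbf 1+\rho P/A'$. These inequalities and (8) give $\langle w,z\rangle\ge(1+\delta)\gamma$ for $z_0$ and for all $z_F$. For $t\ge-1$, convexity in the exponent $q\in[1,2]$ gives
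$$(1+t)^q\le1+qt+(q-1)t^2.$$
The entries of $w-\mathbf 1$ have mean zero and magnitude at most $\rho\le1$. Hence
$$\frac1n\sum_i|w_i|^q\le1+(q-1)\rho^2\le1+\delta.$$
Thus $(w,0)$ has margin at least $\gamma$.

*Case (ii): $\pi_N$ is odd.* Every $F_\Gamma$ was kept, and
$$e(0,1)+\sum_\Gamma F_\Gamma=e(N,\pi_N)=0.$$
Consequently,
$$\frac{z_0+A\sum_\Gamma z_{F_\Gamma}}{1+AG}=(1-2\delta)\gamma\,\mathbf 1 .$$
The examples come in opposite pairs, so a bias cannot increase the margin. By Hölder's inequality, no hyperplane has margin above $(1-2\delta)\gamma$.

*The protocol.* Suppose that the algorithm uses $T$ epochs. The players simulate it on Alice's examples followed by Bob's, exchanging its memory state. They then check whether its output has margin at least $(1-\delta)\gamma$ on both parts of the data. They answer "even" if it does, and "odd" otherwise, including when the algorithm exceeds its limits.

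This protocol has error at most $1/3$. It uses $2T+1$ messages of at most $S+1$ bits each. If $2T+1\le N-1$, Proposition 3 gives $N(S+1)=\Omega(S^2/N)$, so $S=O(N^2)=O(U)$. For large $C$ this contradicts $S\ge CU^4$. Hence $T=\Omega(N)$. ∎

The coordinates of these examples take fewer than $n$ values, so each can be stored in $O(\ell)$ bits. The upper and lower bounds can therefore be compared in the same memory model.

**Corollary 4** Suppose that each coordinate is specified by $O(\ell)$ bits and that $n$ is even. For a sufficiently large constant $C$, let $(nU)^C\le S\le e^{n/(CU^4)}$ and $m\ge S^3$. Then the optimal worst-case number of epochs with $S$ bits of memory is given by (1).

**Proof:** Theorem 3 gives the lower bound. If $\log_Sm\ge\sqrt U$, use Theorem 1. Otherwise use Theorem 2 with $\beta=\lfloor S^{1/4}\rfloor$. Its sampling counters have $O(\ln m+T\ln\beta)$ bits, so they fit in memory along with the stored examples. ∎

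## 6 Conclusion and Future work

With small memory, the optimal number of epochs is about $U^{1/3}$ when the number of examples is polynomial in the memory. It grows with the cube root of $\log_S m$ and stops growing at $U^{1/2}$. A deterministic online algorithm with averaging attains this last bound for every $p\ge2$. No choice of active sets, or any other use of the memory, improves these rates by more than logarithmic factors.

Three questions remain open. The first is whether a rule as cheap as PUMMA's, which keeps only a few vectors, can attain $\tilde O(\sqrt U)$ epochs. The second is whether Theorem 2 can be made deterministic. The third is which logarithmic factors in Theorem 1 are necessary.
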